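# Data-Copying in Generative Models: How Many Generated Samples Does Detection Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharjee, Dasgupta and Chaudhuri (2023) estimate the data-copy rate of a model trained on $n$ points in $\mathbb R^d$ by drawing $\tilde O(dn^2/\epsilon^4)$ samples from the model. We determine how far this number can be reduced. In the worst case, the optimum is $\Theta(n\log(1/\delta)/\epsilon^3)$. For data of intrinsic dimension at most $k$, with a small fixed tolerance and regularity constant, it is
$$\Theta\left(\frac{n}{\log(2+n/2^{k/2})}\right).$$
Sublinear detection therefore becomes impossible at dimension $2\log_2 n$. The obstruction is a single point that is close to many training examples. It also gives a generator that is within $O(1/n)$ of the data distribution, ignores its training set, and has data-copy rate $0.99$. Finally, we show that locating the copies takes linearly many samples in every dimension.

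## 1 Introduction

Auditing a generative model for memorization requires sampling from it, and for large models this is expensive. Must an audit generate more examples than the model was trained on?

Bhattacharjee, Dasgupta and Chaudhuri (2023), henceforth BDC, provide a framework in which this question is precise. They call a generated point a copy if it lies in a small ball around a training point to which the model $q$ gives far more mass than the data distribution $p$ does. Their detector estimates the probability of generating a copy. Their analysis counts training points and treats generated points as free, and the detector uses $O\big(dn^2\log\frac{nd}{\delta\epsilon}/\epsilon^4\big)$ of the latter. We call each generated point a *query*.

Suppose first that the balls around the training points are disjoint. The data-copy rate is then a sum of $n$ separate terms, and the theory of discrete functional estimation suggests that $n/\log n$ queries should be enough.

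In high dimension this picture fails. One point, a *hub*, can lie in all the balls. Placing mass $O(1/n)$ on it turns nearly every output of the generator into a copy, and noticing this takes $\Omega(n)$ queries.

We show that these two cases describe the whole problem. In intrinsic dimension $k$, a hub can serve about $2^{k/2}$ training points and no more. The data then behave like $n/2^{k/2}$ independent groups, and the best detector saves a factor equal to the logarithm of the number of groups.

We first give a detector that locates the copies with $O(n/\epsilon^3)$ queries. We next give a sublinear detector that estimates their mass without locating them. We then prove matching lower bounds, which hold even when $p$ is known.

### 1.1 Related Work

Data-copying was introduced by Meehan et al. (2020), and we use the pointwise definition of BDC. We know of no earlier improvement to BDC's query bound and no earlier lower bound on it. When discussing training data, BDC suggest that estimating the rate might be easier than finding the copied regions. We prove such a separation for queries.

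Majhi and Bagchi (2026) show that the test of Meehan et al. can flag a model that is independent of its training set. Our example concerns the pointwise definition, and its distance from $p$ tends to zero. Cooper et al. (2026) discuss query budgets for extraction. Hubs were studied by Radovanović et al. (2010), and their effect on evaluating generative models by Salvy et al. (2026).

The rate $n/\log n$ is well known for entropy, support size and similar functionals (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016; Orlitsky et al., 2016). From this literature we take the use of signed Poisson estimators and of indistinguishable Poisson mixtures. Those functionals are sums over disjoint cells. The data-copy rate is the mass of a union of overlapping balls selected by $q$ itself, which requires a different estimator.

Our estimator uses the Chebyshev approximation of OR due to Nisan and Szegedy (1994), and a weight function suggested by amplitude amplification (Brassard et al., 2002). Our bound on hubs is a relative of Stone's lemma (Stone, 1977), proved by averaging in the manner of Rankin (1955).

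## 2 A Formal Definition of Query Complexity

Let $S=(x_1,\dots,x_n)\sim p^n$. A *generative algorithm* is any randomized map from $S$ to a distribution $q$. We write $B(x,r)$ for the closed Euclidean ball of radius $r\ge0$, and fix $\epsilon,\delta\in(0,1/3]$. The first definition is due to BDC.

**Definition 2.1.** A point is a **$(\lambda,\gamma)$-copy** if it lies in a ball $B$ centered at a training point with $q(B)\ge\lambda p(B)$ and $p(B)\le\gamma$. We call $B$ a *witness*. Given $\lambda>1$ and $0<\gamma<1$, let $\mathcal C^-$ be the set of $(\lambda(1+\epsilon),\gamma/(1+\epsilon))$-copies and $\mathcal C^+$ the set of $(\lambda/(1+\epsilon),\gamma(1+\epsilon))$-copies. An estimate $\hat{cr}$ of the data-copy rate is **accurate** if
$$q(\mathcal C^-)-\epsilon\le\hat{cr}\le q(\mathcal C^+)+\epsilon.$$

We also say that a set $R$ **locates the copies** if $q(\mathcal C^-\setminus R)+q(R\setminus\mathcal C^+)\le\epsilon$.

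BDC call $p$ **$k$-regular** if for every $\epsilon'>0$ there is $p_{\epsilon'}>0$ with the following property. Whenever $x$ is in the support, $0<s<r$ and $p(B(x,r))\le p_{\epsilon'}$, the ratio $p(B(x,r))/p(B(x,s))$ is within a factor $1+\epsilon'/3$ of $(r/s)^k$.

**Definition 2.2.** The class $\mathcal P(k,\rho)$ consists of the distributions $p$, on any $\mathbb R^d$, such that:

- $p$ is $k'$-regular for some $k'\le k$, and one may take $p_\epsilon=\rho$;
- for each $x$ in the support, $r\mapsto p(B(x,r))$ takes every value in $[0,\rho]$.

The second condition excludes ties among near neighbors. It holds whenever points and spheres have mass zero.

A **mass table** is a collection of numbers $\hat p_i(r)$ that are within a factor $1+\epsilon/2$ of $p(B(x_i,r))$ for all $i$ and $r$. By Proposition 4.3 of BDC, their subroutine $Est$, given the regularity exponent, computes one from $S$ with probability $1-\delta$ once $n\ge Cd\log\frac{d}{\delta\epsilon\rho}/(\epsilon^2\rho)$. We treat the table as an input, which separates the cost in queries from the cost in training data.

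**Definition 2.3.** The **query complexity** $M=M(n,k,\rho)$ is the least $m$ for which there is a detector with the following guarantee. Given $S,\lambda,\gamma$, any mass table and $m$ independent samples from $q$, it is accurate with probability at least $1-\delta$. This must hold for every $p\in\mathcal P(k,\rho)$, all $\lambda,\gamma$ and every generative algorithm.

Our upper bounds thus apply in BDC's setting with the same order of training data as they use. Our lower bounds apply there too, because they allow the detector to know $p$.

Throughout, $k\ge2$, $\rho\le1/2$, $n\ge10/\rho$, and
$$H=2^{k/2}/\rho.$$
Logarithms are natural unless marked. The letters $c,C,\epsilon_0$ denote positive absolute constants, while $\lesssim$ hides factors that depend only on $\epsilon$ and $\delta$. Our main result combines Theorems 4.3 and 5.2.

**Theorem 2.4.** *For every $\epsilon\le\epsilon_0$ there is $\rho_0(\epsilon)>0$ such that, for $\rho\le\rho_0(\epsilon)$,*
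$$\frac{n}{\log(2+n2^{-k/2})}+\min(n,H)\ \lesssim\ M\ \lesssim\ \frac{n}{\log(2+n2^{-k/2})}+\min(n,H)\log\Big(2+\frac nH\Big).$$

For fixed $\rho$, both sides have order $n/\log(2+n2^{-k/2})$, uniformly in $n$ and $k$. When $\rho$ varies they differ by a factor $O(\log\log n)$ at most, and $M=o(n)$ if and only if $H=o(n)$.

### 2.1 An example of a hub

Let $u$ be a uniform unit vector in $\mathbb C^{j+1}$, and let $\pi_j$ be the law of $uu^*/\sqrt2$. We identify Hermitian matrices, under the Frobenius norm, with $\mathbb R^{(j+1)^2}$. This is the classical embedding of complex projective space, a smooth manifold of dimension $2j$.

The squared distance between the points given by $u$ and $v$ is $1-|\langle u,v\rangle|^2$, and $|\langle u,v\rangle|^2$ has law $\mathrm{Beta}(1,j)$. Every $x$ in the support therefore satisfies
$$\pi_j(B(x,r))=r^{2j}\quad(0\le r\le1),\qquad \|x\|^2=1/2.\tag{1}$$
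So $\pi_j$ is regular with no error at all. Nevertheless, every ball of mass at least $2^{-j}$ around a support point contains the origin.

Take $p=\pi_j$ with $j\ge\log_2n$ and $n>30$. Set $\alpha=10/n$, $\lambda=2$, $\gamma=2\alpha$ and
$$q=(1-3\alpha)p+3\alpha\delta_0.\tag{2}$$
The ball of $p$-mass $\alpha$ around each training point contains the origin, so it is a witness for $\mathcal C^-$. The expected $p$-mass missed by these balls is $(1-\alpha)^n\le e^{-10}$. By Markov's inequality, $q(\mathcal C^-)\ge0.99$ with probability at least $0.99$. The generator $q=p$, on the other hand, has $q(\mathcal C^+)=0$. The two generators are at total variation distance $30/n$, and neither depends on $S$.

### 2.2 Limitations of our results

We do not address the number of training points needed. We also do not optimize the dependence of the sublinear detector on $\epsilon$ and $\delta$, and its constants are too large for practical use. The generators in our lower bounds are worst-case constructions, as BDC's definition permits.

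## 3 Locating Copies

We first reduce the problem to a family of threshold questions. Put
$$\eta=\epsilon/3,\qquad \tau_\ell=\eta(1+\eta)^\ell/n\quad(\ell=0,1,\dots).$$
Let $A_{i\ell}$ be the union of the balls $B(x_i,r)$ with $\hat p_i(r)\le\min(\gamma,\tau_\ell/\lambda)$. These sets increase with $\ell$ and are known to the detector.

Call $A_{i\ell}$ **heavy** if $q(A_{i\ell})\ge\tau_\ell$, and **light** if $q(A_{i\ell})\le\tau_\ell/(1+\eta)$. Up to a small error, a detector must count the points of heavy sets and must not count points that lie only in light sets.

**Algorithm 1: $Flag(m,L)$**

1. Draw a $\mathrm{Poisson}(m)$ number of points from $q$.
2. For $\ell\ge L$, flag $A_{i\ell}$ if it contains at least $(1-\eta/4)m\tau_\ell$ of them.
3. Return the union $R$ of the flagged sets.

This is close to BDC's detector, and the saving comes from the analysis. We allow some balls to be misjudged, since each mistake costs only the mass of the ball concerned.

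**Theorem 3.1.** *Given a mass table, $Cn/\epsilon^3$ queries suffice to locate the copies with probability $0.9$. Moreover, $M\le Cn\log(1/\delta)/\epsilon^3$.*

## 4 A Sublinear Data-Copy Detecting Algorithm

With $n/K$ queries and $K$ large, a set of mass about $1/n$ usually receives no sample, so it cannot be classified. Instead we assign each point $z$ a signed score whose *expectation* indicates whether $z$ is a copy. Scores may be as large as $e^{O(K)}$. Their average will still concentrate, provided that no query affects too many of them.

### 4.1 Hubs in regular distributions

The influence of a query is governed by the number of balls that contain it. The triangle inequality would bound this number with a factor $2^k$. Euclidean geometry gives $2^{k/2}$, which determines the location of the threshold.

**Proposition 4.1.** *Let $p\in\mathcal P(k,\rho)$ and $0<\alpha\le1/(6H)$. With probability at least $1-1/n$ over $S$, every $y\in\mathbb R^d$ satisfies*
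$$\#\{i:p(B(x_i,\|y-x_i\|))\le\alpha\}\le25\cdot2^{k/2}n\alpha+13k\log n.$$

### 4.2 Testing overlapping sets

The score of $z$ must indicate whether any set containing $z$ is heavy. Below, a *marked* Poisson process is one whose points carry independent uniform labels in $[0,1]$, which supply the randomness of the test.

**Proposition 4.2.** *Given measurable sets $A_1,\dots,A_D$, $\theta>0$ and $0<\xi\le1/9$, there is a function $W$ of the marked points in $\bigcup_iA_i$ with*
$$\log|W|\lesssim D^{3/4}\log^3(D/\xi)\,(1+1/\theta).$$
*For a marked Poisson process of any finite intensity $\mu$, it satisfies:*

1. *$0\le\mathbb EW\le1$;*
2. *$\mathbb EW\ge1-\xi$ if $\mu(A_i)\le\theta/(1+\eta)$ for all $i$;*
3. *$\mathbb EW\le\xi$ if $\mu(A_i)\ge\theta$ for some $i$.*

It is important that the exponent $3/4$ is less than one. At threshold $t/n$, a typical non-copy lies in $O(t)$ sets and $\theta$ is about $t/K$. The main cost is then about $Kt^{-1/4}$, which is summable over geometric scales.

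### 4.3 The algorithm and its performance

Write $t_\ell=n\tau_\ell$, $\xi_\ell=\eta/(4(\ell+1)^2)$ and $D_\ell=\lceil t_\ell/\xi_\ell\rceil$. Let $C_1$ be a large constant depending on $\epsilon$.

**Algorithm 2: $SublinearDetect(K)$**

1. Set $m=n/K$, and let $L$ be the first index with $t_L\ge C_1K\log K$.
2. Set $R=Flag(m,L)$.
3. For each $\ell<L$, draw an independent marked Poisson process $\Pi_\ell$ of intensity $\xi_\ell mq$.
4. Call $z$ *crowded* if, for some $\ell<L$, it lies in more than $D_\ell$ of the sets $A_{1\ell},\dots,A_{n\ell}$. If $z$ is crowded or lies in $R$, set $W(z)=0$.
5. Otherwise set $W(z)=\prod_{\ell<L}W_\ell(z)$. Here $W_\ell(z)$ is the function of Proposition 4.2 evaluated on $\Pi_\ell$, with $\theta=\xi_\ell m\tau_\ell$ and $\xi=\xi_\ell$. Its sets are the $A_{i\ell}$ containing $z$, padded with empty sets to a total of $D_\ell$.
6. Return one minus the average of $W$ over $\lceil m\rceil$ fresh samples from $q$.

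**Theorem 4.3.** *For all $\epsilon,\delta\le1/3$,*
$$M\lesssim\frac{n}{\log(2+n2^{-k/2})}+\min(n,H)\log\Big(2+\frac nH\Big).$$

## 5 Can Fewer Queries Suffice?

Our first lower bound applies to every distribution in the class.

**Theorem 5.1.** *Let $\epsilon\le\epsilon_0$ and $p\in\mathcal P(k,\rho)$. Let $\lambda\ge2^k$, or let $\lambda>1$ be arbitrary if $p$ is supported in a hyperplane. There is $\gamma=\Theta(\epsilon/(\lambda n))$ for which the following hold, even for algorithms that know $p$ and need only succeed with probability $2/3$.*

*(a) An accurate estimate requires $cn/(\epsilon^3\log n)$ queries.*

*(b) Locating the copies requires $cn/\epsilon^3$ queries.*

Thus for each fixed $p$, estimating the rate takes $\Theta(n/\log n)$ queries, while locating the copies takes $\Theta(n)$. Hubs remove this advantage as the dimension grows.

**Theorem 5.2.** *Let $\epsilon\le\epsilon_0$. The following hold even when $\lambda=2$ and $p$ is known.*

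*(a) $M\ge c\min(n,H)$.*

*(b) If $H\ge n/\epsilon$, then $M\ge cn\log(1/\delta)/\epsilon^3$.*

*(c) If $\rho\le\rho_0(\epsilon)$, then $M\gtrsim n/\log(2+n2^{-k/2})$.*

Part (b) shows that Theorem 3.1 is optimal in $n$, $\epsilon$ and $\delta$ simultaneously. For part (c), we arrange about $n/2^{k/2}$ projective spaces on a tree, each with its own hub. We then smooth the ball masses so that the regularity constant does not depend on the number of hubs.

## 6 Conclusion

The quadratic query cost of BDC's detector can always be made linear. For a small fixed regularity constant, it can be made sublinear exactly when $2^{k/2}=o(n)$. Two quantitative questions remain open: the optimal dependence on $\epsilon$ and $\delta$ in the sublinear regime, and the $\log\log n$ gap for vanishing $\rho$. Example (2) also suggests that a definition intended for high-dimensional data should limit how many training points the same generated mass can implicate.

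## A Proofs

### A.1 Proof of Theorem 3.1

Let $\mathcal U^+$ be the union of the sets $A_{i\ell}$ that are not light. Let $\mathcal U^-_L$ be the union of the heavy sets with $\ell\ge L$.

**Lemma A.1.** *We have $\mathcal U^+\subseteq\mathcal C^+$ and $q(\mathcal C^-\setminus\mathcal U_0^-)\le\eta$.*

*Proof.* We use $(1+\epsilon/2)(1+\eta)\le1+\epsilon$. Suppose that $z\in A_{i\ell}$ and this set is not light. The balls forming it are nested, so one of them, $B$, contains $z$ and has $q(B)>\tau_\ell/(1+\eta)$. Since $p(B)\le(1+\epsilon/2)\min(\gamma,\tau_\ell/\lambda)$, this ball witnesses $z\in\mathcal C^+$.

Now let $B=B(x_i,r)$ be a witness for $\mathcal C^-$ with $q(B)\ge\tau_0$. Take the largest $\ell$ with $\tau_\ell\le q(B)$. Then $\hat p_i(r)\le\gamma$ and $\lambda\hat p_i(r)\le q(B)/(1+\eta)<\tau_\ell$. Hence $B\subseteq A_{i\ell}$, and this set is heavy. The remaining witnesses around $x_i$ are nested, so they cover mass at most $\tau_0=\eta/n$. ∎

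**Lemma A.2.** *The output $R$ of $Flag(m,L)$ satisfies*
$$\mathbb E\big[q(R\setminus\mathcal U^+)+q(\mathcal U_L^-\setminus R)\big]\le\frac{Cn}{\eta^2m}e^{-c\eta^2m\tau_L}.$$

*Proof.* Fix $i$. The counts in the nested sets $A_{i\ell}$ have the joint law of $N(mq(A_{i\ell}))$, where $N$ is a unit-rate Poisson process. If a light set $A_{i\ell}$ is flagged, then $N(s)\ge(1+\eta/2)s$ at $s=m\tau_\ell/(1+\eta)$. At that time the martingale $(1+\eta/2)^{N(s)}e^{-\eta s/2}$ is at least $e^{\eta^2s/12}$.

By the maximal inequality, the probability that some light set with $\tau_\ell\ge t$ is flagged is at most $e^{-c\eta^2mt}$. The union of the flagged light sets around $x_i$ has mass at most the largest of their thresholds. Its expected mass is therefore at most
$$\int_0^\infty e^{-c\eta^2m\max(t,\tau_L)}\,dt.$$

The largest heavy set around $x_i$ with $\ell\ge L$, if there is one, has some mass $a\ge\tau_L$. By a Chernoff bound, the expected loss from failing to flag it is at most $ae^{-c\eta^2ma}$.

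After decreasing $c$, both losses are at most $C(\eta^2m)^{-1}e^{-c\eta^2m\tau_L}$. Sum over $i$. ∎

To prove the theorem, take $L=0$ and $m=Cn/\eta^3$. By the two lemmas and Markov's inequality, with probability $0.9$ the algorithm uses at most $2m$ queries and
$$q(\mathcal C^-\setminus R)+q(R\setminus\mathcal C^+)\le2\eta.$$
A further $C/\eta^2$ queries estimate $q(R)$ to within $\eta$ with probability $0.9$. The resulting estimate is accurate with probability $0.8$. Take the median of $O(\log(1/\delta))$ runs, aborting any run that exceeds its budget. ∎

### A.2 Proof of Proposition 4.1

For $x$ in the support, $s\ge1$ and any $\alpha>0$,
$$p(B(x,r))\le\alpha\ \text{ and }\ 2s^k\alpha\le\rho\quad\Longrightarrow\quad p(B(x,sr))\le2s^k\alpha.\tag{3}$$
To see this for $r>0$, choose $r'$ with $p(B(x,r'))=\rho$. Regularity gives $\rho\le2\alpha(r'/r)^k$. Hence $sr\le r'$, and regularity applies at radius $sr$.

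Next, with probability at least $1-1/n$, every ball $B$ centered at a training point satisfies
$$|S\cap B|\le2np(B)+6\log n.\tag{4}$$
Indeed, fix $i,u\in\{1,\dots,n\}$ and consider the union of the balls around $x_i$ of mass at most $u/n$. By a Chernoff bound, it contains $2u+3\log n$ or more other training points with probability at most $n^{-3}$. A union bound over $i,u$ gives (4).

Assume (4), and translate so that $y=0$. Almost surely the training points are distinct, so at most one equals $y$. Let $I$ be the set of the other indices counted in the proposition. Put $h=|I|$ and $e_i=x_i/\|x_i\|$. If $\|x_l\|\le\|x_i\|$, then $x_l$ lies on the segment from $0$ to $\|x_i\|e_l$, so by convexity
$$\|x_i-x_l\|\le\|x_i\|\max(1,\|e_i-e_l\|).$$

Let $F(u)$ be the fraction of pairs in $I^2$ with $\|e_i-e_l\|^2\le u$. Set $u_0=2+4/k$, so that $u_0^{k/2}\le e2^{k/2}$ and $2u_0^{k/2}\alpha\le\rho$. Charge each pair to its point of larger norm. For $u\le u_0$, (3) and (4) give
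$$F(u)\le\frac2h\Big(4n\alpha\max(1,u)^{k/2}+6\log n\Big).$$
The mean of $\|e_i-e_l\|^2$ over $I^2$ is $2-2\|h^{-1}\sum_i e_i\|^2\le2$. Thus $\int_0^{u_0}(1-F)\le2$, and
$$\frac4k\le\int_0^{u_0}F\le\frac2h\Big(4n\alpha\big(1+\tfrac{4e}{k}2^{k/2}\big)+24\log n\Big).$$
So $h\le(2k+8e2^{k/2})n\alpha+12k\log n$. The claim follows because $2k\le3\cdot2^{k/2}$. ∎

### A.3 Proof of Proposition 4.2

We first show how a sparse Poisson sample can imitate, in expectation, a draw from a denser one. The symbol $\bot$ denotes an empty draw, and $\operatorname{sinc}x=\sin(x)/x$.

**Lemma A.3.** *Let $b>0$. From a Poisson process $\Pi$ with unknown intensity $\mu$ of total mass $u$, one can compute a signed measure $\sigma$ of total mass $1$ and total variation norm at most $e^{2+3b}$ such that*
$$\mathbb E\sigma=f\,\frac\mu u+(1-f)\delta_\bot,\qquad \frac{bu}{1+bu}\le f\le\min(1,bu).$$
*When $u=0$, the first term is read as zero.*

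*Proof.* Let $N$ be the number of points. Set
$$\sigma=\omega(N)\delta_\bot+(1-\omega(N))\,\Pi/N,$$
with weights satisfying $\omega(0)=1$, and omit the second term when $N=0$. Given $N$, the points are independent with law $\mu/u$. So $\mathbb E\sigma$ has the stated form, with $1-f=\mathbb E\omega(N)$.

If $b\le1$, take $\omega(N)=(1-b)^N$, which gives $1-f=e^{-bu}$. If $b>1$, put $a=3(b-1)$ and
$$\omega(N)=\frac{2(-4a)^NN!}{(2N+2)!}.$$
Since $(2N+1)\binom{2N}N\ge4^N$, we have $|\omega(N)|\le a^N/N!\le e^{3b}$. Summing the series gives $1-f=e^{-u}\operatorname{sinc}^2\sqrt{au}$.

Finally, use $1-u\le e^{-u}\le(1+u)^{-1}$ and $1-x^2/3\le\operatorname{sinc}^2x\le(1+x^2/3)^{-1}$. In both cases they give $\max(0,1-bu)\le1-f\le(1+bu)^{-1}$. ∎

**Step 1: splitting the sample.** Set
$$w=\lceil D^{1/4}\rceil,\quad J=\lceil D/w\rceil,\quad\kappa=\eta/12,\quad s=\lceil C\eta^{-3}\log(D/\xi)\rceil.$$
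Let $X$ be the set of points that lie in more than $w$ of the $A_i$. Create $sJ$ *shared* slots, and $s$ *private* slots for each $i$.

Use the marks to send each sample point to at most one slot. A point of $X$ goes to a uniformly chosen shared slot. A point outside $X$ goes to each private slot of each set containing it with probability $1/(ws)$. These probabilities sum to at most one, and the slots receive independent Poisson processes.

Apply Lemma A.3 in each slot, with $b=s\kappa/\theta$ for shared slots and $b=ws\kappa/\theta$ for private slots. The corresponding values of $bu$ are
$$v_0=\frac{\kappa\mu(X)}{J\theta},\qquad v_i=\frac{\kappa\mu(A_i\setminus X)}\theta.$$

**Step 2: an ideal experiment.** Suppose that each slot produced one independent draw from its probability measure $\mathbb E\sigma$. Let $N_0$ count the nonempty shared draws. Let $N_i$ count the draws that land in $A_i$, among the shared slots and the private slots of $i$. With $v_i'=\kappa\mu(A_i\cap X)/\theta$, Lemma A.3 gives
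$$\frac{v_0}{1+v_0}\le\frac{\mathbb EN_0}{sJ}\le v_0,\qquad \frac{v_i}{1+v_i}+\frac{v_i'}{1+v_0}\le\frac{\mathbb EN_i}s\le v_i+v_i'.$$
Define the bits
$$Z_0=\mathbf 1\{N_0\ge2sJ\kappa\},\qquad Z_i=\mathbf 1\{N_i\ge s\kappa/(1+2\eta/3)\}.$$

Suppose that $\mu(A_i)\le\theta/(1+\eta)$ for all $i$. Then $w\mu(X)\le D\theta$, so $\mathbb EN_0\le sJ\kappa$. Also $\mathbb EN_i\le s\kappa/(1+\eta)$. Each count is a sum of independent indicators. By Chernoff and union bounds, all the bits vanish with probability at least $1-\xi/2$.

Suppose instead that $\mu(A_i)\ge\theta$ for some $i$, so that $v_i+v_i'\ge\kappa$. If $v_0\ge4\kappa$, then $\mathbb EN_0\ge3sJ\kappa$. Otherwise
$$\mathbb EN_i\ge s\,\frac{\min(v_i,\kappa)+v_i'}{1+4\kappa}\ge\frac{s\kappa}{1+\eta/3}.$$
In either case some bit equals one with probability at least $1-\xi/2$.

**Step 3: a low-degree OR.** Let $\bar Z$ be the mean of the $D+1$ bits. Let $T_g$ be the Chebyshev polynomial of degree $g=\lceil C\sqrt D\log(1/\xi)\rceil$, and put
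$$y_0=1+\frac1{D+1},\qquad\Phi(y)=\left(\frac{T_g(y_0-y)}{T_g(y_0)}\right)^2.$$
Then $\Phi(0)=1$. Since $T_g(y_0)\ge\frac12(1+\sqrt{2/(D+1)})^g$, we have $0\le\Phi\le\xi/2$ on $[1/(D+1),1]$.

Define $W$ as the integral of $\Phi(\bar Z)$, viewed as a function of the draws, against the product of the signed measures $\sigma$. By independence of the slots, $\mathbb EW$ is the expectation of $\Phi(\bar Z)$ in the ideal experiment. This proves claims 1–3.

The absolute values of the coefficients of $T_g$ sum to at most $3^g$, so those of $\Phi$ sum to at most $81^g$. Each power of $\bar Z$ that occurs is an average of products of at most $2g$ bits. Such a product depends only on the shared slots and at most $2gs$ private slots. Every other slot integrates to one. Hence
$$\log|W|\le g\log81+sJ\Big(2+\frac{3s\kappa}\theta\Big)+2gs\Big(2+\frac{3ws\kappa}\theta\Big),$$
which gives the stated bound. ∎

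### A.4 Proof of Theorem 4.3

For a small constant $c_1=c_1(\epsilon)$, set
$$K=c_1\min\left\{\log(n2^{-k/2}),\ \frac{n/H}{\log(2+n/H)}\right\}.$$
If $K$ is below a constant depending on $\epsilon$ and $\delta$, the claimed bound is $\gtrsim n$ and follows from Theorem 3.1. It therefore suffices to show that Algorithm 2 is accurate, and uses at most $4m$ queries, with probability tending to one as $K\to\infty$, uniformly in the other parameters. The query count follows from Poisson concentration, since $\sum\xi_\ell\le\eta/2$ and $m\to\infty$.

**Step 1: bias.** Condition on $R$ and write $\bar W(z)=\mathbb EW(z)$. The processes $\Pi_\ell$ are independent, so $\bar W(z)\in[0,1]$.

If $z$ lies in $R$ or in a heavy set of level below $L$, then $\bar W(z)\le\eta/2$. If $z$ lies outside $R\cup\mathcal U^+$ and is not crowded, then $\bar W(z)\ge1-\eta/2$.

A point outside $\mathcal U^+$ lies only in light sets, and the masses of the light sets of level $\ell$ sum to at most $t_\ell$. By Markov's inequality, the crowded points outside $\mathcal U^+$ have mass at most $\sum t_\ell/D_\ell\le\eta/2$. With Lemma A.1, this gives
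$$q(\mathcal C^-)-2\eta-q(\mathcal U_L^-\setminus R)\le1-\int\bar W\,dq\le q(\mathcal C^+)+\eta+q(R\setminus\mathcal U^+).$$
For $C_1$ large, Lemma A.2 shows that both terms involving $R$ tend to zero in probability. As $\epsilon=3\eta$, it remains to show that the final average differs from $\int\bar W\,dq$ by $o(1)$ in probability.

**Step 2: size of the scores.** The numbers $t_\ell$ grow geometrically, while $1/\xi_\ell$ grows polynomially. By Proposition 4.2,
$$\log|W(z)|\lesssim\sum_{\ell<L}D_\ell^{3/4}\log^3\Big(\frac{D_\ell}{\xi_\ell}\Big)\Big(1+\frac K{\xi_\ell t_\ell}\Big)\lesssim\sum_{\ell<L}\big(t_\ell^{4/5}+Kt_\ell^{-1/5}\big)\lesssim K.$$
So $|W|\le e^{C_2K}$, where $C_2$ depends only on $\epsilon$ and not on $c_1$.

**Step 3: removing large sets.** Call $i$ *large* if $q(A_{iL})>K^3/n$, and let $E$ be the union of these sets $A_{iL}$. For large $K$ we have $K^3\ge2t_L$. Such a set, of mass $a$, is then left unflagged with probability at most $e^{-ma/8}$. It follows that
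$$\mathbb E\,q(E\setminus R)\le K^3e^{-K^2/8}.$$
Both $W$ and $\bar W$ vanish on $R$. By Step 2, $\int_E|W-\bar W|\,dq\to0$ in probability.

**Step 4: variance.** If $y\in A_{iL}$, then $p(B(x_i,\|y-x_i\|))\le2t_L/n$. For $c_1$ small, $2t_L/n\le1/(6H)$. By Proposition 4.1, with probability $1-1/n$ over $S$, no point lies in more than
$$h=50\cdot2^{k/2}t_L+13k\log n$$
of the sets $A_{iL}$. Assume this event.

We use the Poisson Poincaré inequality (Last and Penrose, 2017, Theorem 18.7). For a bounded function $F$ of a Poisson process $\Pi$ of intensity $\mu$, it states that
$$\operatorname{Var}F\le\int\mathbb E\big(F(\Pi+\delta_y)-F(\Pi)\big)^2\mu(dy).$$
Apply it, given $R$, to $F=\int_{E^c}W\,dq$, treating the $\Pi_\ell$ as one marked process. The spatial intensity of this process is at most $mq$.

For $z\notin E$, a new point at $y$ changes $W(z)$ only if $y,z\in A_{iL}$ for some $i$ that is not large. So it changes $F$ by at most $2e^{C_2K}g(y)$, where
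$$g(y)=\frac{K^3}n\,\#\{i\text{ not large}:y\in A_{iL}\}.$$
We have $\sup g\le hK^3/n$ and $\int g\,dq\le K^6/n$. Therefore
$$\operatorname{Var}F\le4e^{2C_2K}K^8h/n.$$

The choice of $K$ gives $2^{k/2}/n\le e^{-K/c_1}$ and $k\log n/n\le C/\sqrt n\le Ce^{-K/(2c_1)}$. Hence $\operatorname{Var}F\to0$ when $c_1\le1/(8C_2)$. Finally, given the function $W$, the average in line 6 has mean $\int W\,dq$ and variance at most $e^{2C_2K}/m\to0$. ∎

### A.5 Proof of Theorem 5.1

**Proof outline.** We define a configuration in which the mass of a hub decides whether other points are copies. We then construct two nearly indistinguishable laws for that mass, and deduce a lower bound in terms of the number of hubs. Finally, we show that every $p$ admits a configuration. The first three steps are reused for Theorem 5.2.

**Step 1: configurations.** Set
$$n'=\lceil n/2\rceil,\qquad\tau=20\epsilon/n',\qquad\beta=\tau/\lambda,\qquad\gamma=(1+\epsilon)\beta.$$
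Call a ball *small* if it is centered at a training point and has $p$-mass at most $(1+\epsilon)^2\beta$. Only small balls can be witnesses for $\mathcal C^+$.

**Definition A.4.** For $N\le n'$, an **$N$-hub configuration** consists of points $z_1,\dots,z_{n'}$, hubs $o_1,\dots,o_N$ and a map $b:[n']\to[N]$ such that, for each $i$:

1. some small ball of $p$-mass exactly $\beta$ contains both $z_i$ and $o_{b(i)}$;
2. every small ball containing $z_i$ has $p$-mass at least $\beta$, contains no $z_l$ with $l\ne i$, and contains no $o_{b'}$ with $b'\ne b(i)$.

We allow $o_{b(i)}=z_i$. We also fix a distant point $z_\infty$ that lies in no small ball.

Suppose that $q$ is supported on these points. The definition then gives
$$\begin{aligned}q(\{z_i,o_{b(i)}\})\ge(1+\epsilon)\tau&\implies z_i\in\mathcal C^-,\\ q(\{z_i,o_{b(i)}\})<\tau/(1+\epsilon)&\implies z_i\notin\mathcal C^+.\end{aligned}\tag{5}$$

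**Step 2: two laws for a hub.**

**Lemma A.5.** *For $\epsilon\le\epsilon_0$ there are nonnegative random variables $U_+,U_-$ with*
$$\Pr[U_\pm=(1\pm10\epsilon)^2]\ge1-10^{-3},\qquad\mathbb E|U_\pm-1|\le10^{-3},$$
*such that, for all $\theta>0$ and $y\ge1$, the Poisson mixtures satisfy*
$$\mathrm{TV}\big(\mathrm{Poi}(\theta U_+),\mathrm{Poi}(\theta U_-)\big)\le C\exp(-y/2+C\theta\epsilon^2y^2).$$

*Proof.* For a small absolute constant $a>0$, consider the meromorphic functions
$$\psi(\zeta)=\frac{\operatorname{sinc}^2(\zeta/4)}{\cos\zeta},\qquad G(\zeta)=\frac{2a}{\zeta^2-a^2}\cdot\frac{\psi(\zeta)}{\psi(a)}.$$
The function $G$ has residues $\pm1$ at $\pm a$. At $\zeta_l=(l+\frac12)\pi$ it has real residues $c_l$ with $|c_l|\le Ca(1+|l|)^{-4}$. It has no other poles. On the lines $|\operatorname{Im}\zeta|=y$ we have $|\psi|\le e^{y/2}/\sinh y\le3e^{-y/2}$.

Let $F$ be entire and bounded on horizontal strips. Integrate $FG$ around the rectangle with corners $\pm T\pi\pm iy$, and let the integer $T$ tend to infinity. On the vertical sides $|\cos\zeta|\ge1$, so their contribution vanishes. We obtain
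$$\Big|F(a)-F(-a)+\sum_lc_lF(\zeta_l)\Big|\le Ce^{-y/2}\sup_{|\operatorname{Im}\zeta|=y}|F(\zeta)|.\tag{6}$$

Taking $F=1$ and $y\to\infty$ gives $\sum c_l=0$. Write $c_l^\pm$ for the positive and negative parts of $c_l$. The two measures $\delta_{\pm a}+\sum_lc_l^\pm\delta_{\zeta_l}$ then have the same total mass, which lies in $[1,1+Ca]$. Let $V_\pm$ have the corresponding normalized laws, and set
$$U_\pm=(1+hV_\pm)^2,\qquad h=10\epsilon/a.$$
For $\epsilon$ small we have $h\le1$ and $\mathbb E|U_\pm-1|\le21\epsilon+Ca$. The first two claims follow by choosing $a$, and then $\epsilon_0$, small.

For a set $E$ of nonnegative integers, put $w=1+h\zeta$ and $F(\zeta)=e^{-\theta w^2}\sum_{t\in E}(\theta w^2)^t/t!$. Then
$$|F(\zeta)|\le e^{\theta(|w|^2-\operatorname{Re}w^2)}=e^{2\theta h^2(\operatorname{Im}\zeta)^2}.$$
Now (6) bounds the difference between the probabilities of $E$ under the two mixtures. ∎

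**Step 3: from configurations to lower bounds.**

**Lemma A.6.** *Suppose that $S\sim p^n$ has an $N$-hub configuration with probability at least $0.99$. Then a detector that knows $p$ and is accurate with probability $1-\delta$ needs $m\ge cn/(\epsilon^3\log2N)$ queries. If $N=1$, it needs $m\ge cn\log(1/\delta)/\epsilon^3$.*

*Proof.* We define two generative algorithms, indexed by $\pm$. Both output $p$ if there is no configuration. Otherwise they draw independent copies $U_1,\dots,U_N$ of $U_\pm$ and output the normalization $q$ of
$$\tilde q=0.9\tau\sum_i\delta_{z_i}+0.1\tau\sum_bU_b\delta_{o_b}+(1-0.9n'\tau-0.1N\tau)\delta_{z_\infty}.$$

Call $i$ *typical* if $U_{b(i)}=(1\pm10\epsilon)^2$. By Markov's inequality, with probability at least $0.98$, at least $0.9n'$ indices are typical and $N^{-1}\sum_b|U_b-1|\le1/4$. On this event the total mass of $\tilde q$ is within $\epsilon/2$ of one.

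For typical $i$, the $\tilde q$-mass of $\{z_i,o_{b(i)}\}$ is at least $(1+2\epsilon)\tau$ under $+$, and at most $(1-1.9\epsilon)\tau$ under $-$. So (5) applies after normalization. It gives
$$q(\mathcal C^-)\ge16\epsilon\ \text{ under }+,\qquad q(\mathcal C^+)\le5\epsilon\ \text{ under }-,$$
where the second bound counts the entire second term of $\tilde q$ as copied. An accurate estimate therefore reveals the sign.

A Poisson process of intensity $20m\tilde q$ supplies $m$ independent samples from $q$ with probability at least $0.99$. The detector thus yields a test, based on $S$ and this process, whose error under each sign is at most $1/3+0.04$.

Reveal separately the counts coming from each atom in the formula for $\tilde q$. Only the $N$ hub counts depend on the sign. They are independent with law $\mathrm{Poi}(\theta U_\pm)$, where $\theta=2m\tau$. Apply Lemma A.5 with $y=4\log(100CN)$. If $C\theta\epsilon^2y\le1/4$, the two experiments are within total variation distance $CNe^{-y/4}=0.01$, and no such test exists. Hence $m\ge c/(\tau\epsilon^2\log2N)$, which is the first claim.

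For $N=1$, fix $U_1=(1\pm10\epsilon)^2$ and adjust the mass of $z_\infty$ so that the total is one. The two distributions differ by moving mass $4\epsilon\tau$ between atoms of mass at least $\tau/20$. Their KL divergence is at most their $\chi^2$ divergence, which is at most $C\epsilon^2\tau$.

By the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6), the two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Thus $2\delta\ge0.49e^{-Cm\epsilon^2\tau}$. This proves the second claim for $\delta\le0.1$. For larger $\delta$ it follows from the first. ∎

**Step 4: isolated points.** Fix a unit vector $e$, chosen normal to the hyperplane when $p$ is supported in one. Let $r_i$ be the least radius with $p(B(x_i,r_i))=\beta$, and put $z_i=x_i+r_ie$. Call $i$ *isolated* if $z_i$ lies in no small ball around another training point.

**Lemma A.7.** *Under the hypotheses of Theorem 5.1, at least $n'$ indices are isolated with probability at least $0.99$.*

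*Proof.* For $i\ne l$, let $P_{il}=p(B(x_i,\|x_i-x_l\|))$. Then $\Pr[P_{il}\le t]\le t$ for all $t\ge0$. Suppose that $z_i$ lies in a small ball $B(x_l,r)$.

In the hyperplane case this ball also contains $x_i$, so $P_{li}\le2\beta$. In the other case, $\|x_i-x_l\|\le2\max(r,r_i)$, and (3) gives $\min(P_{il},P_{li})\le4\cdot2^k\beta\le4\tau$. Here (3) applies because $4\tau\le\rho$.

So each index fails to be isolated with probability at most $8n\tau\le320\epsilon$. By Markov's inequality, half or more of them fail with probability at most $640\epsilon\le0.01$. ∎

Keep $n'$ isolated indices and set $o_i=z_i$. This is an $n'$-hub configuration, so Lemma A.6 proves part (a).

For part (b), give the points $z_i$ masses $(1\pm2\epsilon)\tau$ with independent uniform signs, and put the remaining mass on $z_\infty$. By (5), points with sign $+$ lie in $\mathcal C^-$ and points with sign $-$ lie outside $\mathcal C^+$.

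By Pinsker's inequality, flipping one sign changes the law of $m$ samples by at most $\sqrt{Cm\epsilon^2\tau}$ in total variation. This is at most $0.1$ when $m\le cn/\epsilon^3$. Any output set then misclassifies each $z_i$ with probability at least $0.45$. It therefore misclassifies more than a tenth of them with probability at least $0.35/0.9>0.38$, and these points have total mass greater than $\epsilon$. Since $0.99\cdot0.38>1/3$, part (b) follows. ∎

### A.6 Proof of Theorem 5.2

We append an unused coordinate $e$ to each distribution below, so that Lemma A.7 applies with $\lambda=2$.

**Parts (a) and (b).** Let $j=\lfloor k/2\rfloor$ and $P=\lceil1/\rho\rceil-1$. Then $\rho<1/P$ and $2^jP\ge H/3$. Let $p$ be the uniform mixture of $P$ copies of $\pi_j$ in orthogonal subspaces.

Points of different copies are at distance one. By (1), $p(B(x,r))=r^{2j}/P$ for $r<1$, so $p\in\mathcal P(k,\rho)$. Every ball of mass at least $2^{-j}/P$ around a support point contains the origin.

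For (a), take $\alpha=\max(10/n,2^{-j}/P)$, which is less than $1/P$. If $\alpha\ge1/3$, then $\min(n,H)\le30$, and $M\ge1$ by Theorem 5.1. Otherwise the argument of Section 2.1 applies unchanged. The detector then distinguishes $p$ from the generator (2), with error at most $1/3+0.01$ on each side. The laws of its samples differ by at most $3\alpha m$ in total variation. Hence $m\ge c/\alpha$, which proves (a).

For (b), we have $\beta\ge10\epsilon/n\ge3/H\ge2^{-j}/P$. So $n'$ isolated points, together with the origin, form a one-hub configuration. Apply Lemma A.6.

**Part (c).** We construct a regular distribution with a prescribed number of hubs.

**Lemma A.8.** *There are $j_0,C_0,\rho_0$, depending only on $\epsilon$, with the following property. For integers $j\ge j_0$ and $1\le t\le j$, there is $p\in\mathcal P(2j+2j_0,\rho_0)$ whose support consists of $N=2^t$ clusters. It is $(2j+2j_0)$-regular, and $p(B(x,r))$ is the same for all $x$ in the support. Moreover, there are points $o_1,\dots,o_N$ and a radius $r_*$ such that:*

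1. *$\|x-o_b\|=r_*$ for $x$ in cluster $b$;*
2. *$\|x-o_b\|^2\ge r_*^2+1/(6j)$ for $x$ in any other cluster;*
3. *$p(B(x,r_*))\le C_02^{-j}/N$ for $x$ in the support.*

*Proof.* **Step 1: a tree of projective spaces.** Define $v_0<v_1<\cdots$ by
$$v_0^j=\frac1N,\qquad v_l^j=\frac{2^l}{2N\log2}\quad(l\ge1).$$
Then $v_0\ge1/2$, $v_1-v_0\ge1/(6j)$ and $v_{t+1}>1$.

Take a complete binary tree with $N$ leaves, and assign orthonormal vectors to its vertices. Let $e_{b,l}$ be the vector of the ancestor of leaf $b$ at height $l$, and set
$$o_b=\sum_{l=0}^{t-1}\sqrt{(v_{l+1}-v_l)/2}\;e_{b,l}.$$
Cluster $b$ is a copy of $\pi_j$ in its own block of new coordinates, scaled by $\sqrt{v_0}$, translated by $o_b$ and given mass $1/N$.

If the lowest common ancestor of $b\ne b'$ has height $l$, then $\|o_b-o_{b'}\|^2=v_l-v_0$, and points of the two clusters are at squared distance $v_l$. The mass $G(v)$ of a ball of squared radius $v$ around a support point is therefore
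$$G(v)=v^j\quad(v\le v_0),\qquad G(v)=2^l/N\quad(v_l\le v<v_{l+1},\ 0\le l\le t).$$

Put $\Theta(s)=e^{-s}G(e^{s/j})$ for $s\le0$. Then $0\le\Theta\le2$, and $\Theta=1$ for $s\le j\log v_0$. For $l\ge1$, each complete interval $[j\log v_l,j\log v_{l+1})$ has length $\log2$, and the choice of $v_l$ makes the mean of $\Theta$ on it equal to one. The interval for $l=0$ has length less than $0.4$. Consequently
$$\Big|\int_I(\Theta-1)\Big|\le2\quad\text{for every interval }I\subset(-\infty,0].\tag{7}$$

**Step 2: smoothing.** Set $j_0=\lceil(160/\epsilon)^2\rceil$ and $Q=40j_0/\epsilon$. Let $p$ be the product of the distribution above with a copy of $\pi_{j_0}$ scaled by $\sqrt{Q/j}$.

Squared distances add in a product. Let $V\sim\mathrm{Beta}(j_0,j+1)$ and $Y=-j\log(1-V)$. For $v\le1$, (1) gives
$$\begin{aligned}p(B(x,\sqrt v))&=\int_0^{\min(v,Q/j)}G(v-u)\,j_0(j/Q)^{j_0}u^{j_0-1}\,du\\&=c_*v^{j+j_0}\,\mathbb E\big[\Theta(j\log v-Y)\,\mathbf 1\{vV\le Q/j\}\big],\end{aligned}\tag{8}$$
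where $c_*=(j/Q)^{j_0}\binom{j+j_0}{j_0}^{-1}\ge(2Q)^{-j_0}$.

The variable $Y$ is distributed as a sum of independent exponentials with means $j/(j+i)$, for $1\le i\le j_0$. Its density is thus log-concave, with variance at least $j_0/4$. A log-concave density on the line is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). Being unimodal, the density of $Y$ has total variation at most $4/\sqrt{j_0}$.

Integration by parts with (7) now gives $|\mathbb E\Theta(j\log v-Y)-1|\le8/\sqrt{j_0}$. Markov's inequality gives $\Pr[V>Q/j]\le j_0/Q$. So the expectation in (8) is within $\epsilon/10$ of one.

Put $\rho_0=\frac12(2Q)^{-j_0}$. Balls of mass at most $\rho_0$ have radius less than one, so (8) gives the regularity inequality with $p_\epsilon=\rho_0$. For $v\le\min(v_0,Q/j)$ the expectation equals one, which gives regularity at every other tolerance. Ball masses are continuous in $v$, because squared distances in the second factor have a density.

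**Step 3: hubs.** Extend each $o_b$ by zeros in the second factor. Claims 1 and 2 then hold with $r_*^2=v_0/2+Q/(2j)$. Since $G(v)\le2v^j$ for all $v$,
$$p(B(x,r_*))\le G(r_*^2)\le\frac{2}{2^jN}\Big(1+\frac Q{jv_0}\Big)^j\le\frac{2e^{2Q}}{2^jN}.$$
This is claim 3, with $C_0=2e^{2Q}$. ∎

We now finish part (c). If $2^{k/2}\le n^{2/3}$, or if $n$ is bounded in terms of $\epsilon$, then $\log(2+n2^{-k/2})\gtrsim\log n$. In these cases the claim follows from Theorem 5.1(a), applied to the distribution of part (a).

Otherwise let $j=\lfloor k/2\rfloor-j_0$, and let $N\ge2$ be the least power of two with $C_02^{-j}/N<\beta$. Then
$$N\lesssim2+n2^{-k/2}\lesssim n^{1/3}.$$
For large $n$ we have $j\ge j_0$ and $N\le\min(2^j,n')$, so Lemma A.8 applies. Its distribution lies in $\mathcal P(k,\rho)$ because $\rho\le\rho_0$.

Let $r$ be the least radius whose balls have mass $\beta$. Then $r_*<r<1$. Move every hub by $\sqrt{r^2-r_*^2}\,e$. Each hub is now at distance exactly $r$ from the points of its own cluster, and at squared distance at least $r^2(1+1/(6j))$ from all other support points.

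A ball around a training point that reaches the hub of another cluster has mass either greater than $\rho_0\ge2\beta$ or, by regularity, at least
$$\frac{(1+1/(6j))^j}{1+\epsilon/3}\,\beta\ge\frac{7\beta}{6(1+\epsilon/3)}>(1+\epsilon)^2\beta.$$
Such a ball is not small. So $n'$ isolated points from Lemma A.7, each assigned to the hub of its own cluster, form an $N$-hub configuration. Lemma A.6 gives
$$M\ge\frac{cn}{\epsilon^3\log2N}\gtrsim\frac n{\log(2+n2^{-k/2})}.\qquad∎$$
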